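# SHARP THRESHOLDS FOR SEMI-ONLINE BALANCED $k$-CENTER CLUSTERING IN ADVERSARIAL ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online $k$-center clustering, $n$ points arrive one by one, and a point can become a center only on arrival. Yang, Xu, Xu and Zhang asked whether $O(k)$ centers can give a radius within a constant factor of the optimum. With unrestricted cluster sizes they cannot. We prove that they can in the balanced problem, where every center has capacity $n/k$. We assume that $n$ is known, that the adversary is oblivious, and that points are assigned to centers after the last arrival. In any metric space, our algorithm opens $O(k/\varepsilon)$ centers in expectation and always achieves ratio $4+\varepsilon$. The constant 4 is optimal: for $n\ge k^2$, the number of centers needed for a fixed expected ratio strictly between 2 and 4 is $\Theta(k\log k)$. In $\mathbb R^d$ with $d$ fixed, the threshold for $O(k)$ centers is 2. In Euclidean space of any dimension, $O(k/\varepsilon^3)$ centers in expectation give ratio $3+\varepsilon$. Both randomness and knowledge of $n$ are necessary for a constant bi-criteria ratio.

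*Key words and phrases.* $k$-center, balanced clustering, online clustering, bi-criteria competitive ratio.

## 1. Introduction

An instance of balanced $k$-center clustering consists of a sequence $P$ of $n$ points in a metric space and a divisor $k$ of $n$. Put $L=n/k$. For a set of centers $C\subseteq P$, let

$$\operatorname{cost}(C)=\min_{\phi}\ \max_{p\in P}\operatorname{dist}(p,\phi(p)),$$

where $\phi:P\to C$ ranges over the assignments that send at most $L$ points to each center. The cost is infinite if there is no such assignment. The optimal radius is

$$U^*=\min_{C\subseteq P,\ |C|=k}\operatorname{cost}(C).$$

This is the capacitated $k$-center problem of Bar-Ilan et al. [1] with tight capacities. Khuller and Sussmann [10] gave an offline 6-approximation.

In the online model of Liberty et al. [12], the algorithm decides on each arrival whether the new point becomes a center, and the decision is permanent. The problem is *semi-online* if $n$ is known and *fully-online* otherwise. Yang et al. [15] studied uncapacitated $k$-center in this model. Their radius bound is $O(n/k)$ times the optimum. Their bound on the number of centers exceeds $k$ by a factor polylogarithmic in $n$ and the aspect ratio of $P$. They asked whether both factors can be constant.

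Geometric sequences are the known obstacle. For $k$-means, Moshkovitz [14] showed that a worst-case order forces $\Omega(n)$ centers. Later work obtained instance-dependent bounds [3] or assumed random order [9]. If all clusters have $\Omega(n/k)$ points, a uniform sample of size $O(k\log k)$ meets each of them with good probability (cf. [13]). This loses a factor $\log k$ and gives no radius bound when the sample fails. Incremental clustering [5] and streaming balanced clustering [7] may discard points chosen earlier, which our model forbids. We know of no earlier algorithm that achieves a constant ratio for the balanced problem with $O(k)$ permanent centers in adversarial order.

**Our contributions and techniques.** Throughout, the input is fixed before the algorithm draws its random bits. As in [15, Definition 2.2], the radius is evaluated using the final set of centers. We prove the following.

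1. We determine the order of the expected number of centers that a semi-online algorithm needs for each fixed expected ratio $\rho\ge1$ other than 2 and 4 (Theorems 3.5, 4.1 and 4.2). For large $k$ and $n\ge k^2$, it is as follows.

   | | $1\le\rho<2$ | $2<\rho<4$ | $\rho>4$ |
   |---|---|---|---|
   | General metrics | $\Theta(n)$ | $\Theta(k\log k)$ | $\Theta(k)$ |
   | $\mathbb R^d$, $d$ fixed | $\Theta(n)$ | $\Theta(k)$ | $\Theta(k)$ |

   In the entries $\Theta(k)$, the radius bound holds for every outcome of the random bits. No bound depends on the aspect ratio.

2. In Euclidean space of any dimension, a semi-online algorithm achieves ratio $3+\varepsilon$ with $O(k/\varepsilon^3)$ centers in expectation (Theorem 3.6).

3. For $k\geq2$, a deterministic semi-online algorithm with any finite ratio needs $\Omega(\min\{k^2,n\})$ centers (Theorem 4.3). For randomized fully-online algorithms and fixed $\rho>4$, the optimal number is $\Theta(k\log(2n/k))$ (Theorems 5.1 and 5.2).

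The difficulty is that $U^*$ is unknown and may lie at any of unboundedly many scales. Our algorithm supplies capacity at all scales at once (Theorem 3.3). It has three parts. A coloring rule attaches a scale to each point. A sampling rule supplies capacity within twice that scale. A greedy rule then removes the factor two, and involves each point at only $O(1/\varepsilon)$ scales.

The coloring rule combines first-fit coloring with the farthest-point idea of Gonzalez [8]. The aim of covering with certainty while keeping selection probabilities small comes from online dependent rounding, as in Byrka and Srinivasan [4]. Lattanzi et al. [11] study online rounding for uncapacitated facility location. The greedy rule is an online relative of Greedy Capture [6].

**Organization.** Section 2 fixes the model. Section 3 presents the algorithm for semi-online balanced $k$-center clustering (SOBKCC), and Section 4 proves the lower bounds. Section 5 treats the fully-online problem (FOBKCC). Section 6 lists what remains open.

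## 2. Preliminaries

Different terms of $P$ count as different points even if they have the same location. Each point can be opened at most once.

**Definition 2.1.** An online algorithm is *$(\rho,\varrho)$-competitive* if, on every input, its set of centers $C$ satisfies
$$E[\operatorname{cost}(C)]\le\rho U^*\qquad\text{and}\qquad E[|C|]\le\varrho k.$$
It is *surely* $(\rho,\varrho)$-competitive if moreover $\operatorname{cost}(C)\le\rho U^*$ for every outcome of its random bits.

**Notations.**

- $[m]=\{1,\dots,m\}$. We always take $\rho\ge1$ and $0<\varepsilon\le1$.
- $\operatorname{dist}(p,S)=\min_{q\in S}\operatorname{dist}(p,q)$, with $\operatorname{dist}(p,\emptyset)=\infty$.
- $\operatorname{rad}(C)=\max_{p\in P}\operatorname{dist}(p,C)$. Thus $\operatorname{rad}(C)\le\operatorname{cost}(C)$.
- $S_1^*,\dots,S_k^*$ are the clusters of a fixed optimal balanced solution. Each has exactly $L$ points and lies in a ball of radius $U^*$.
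- A set is *$D$-separated* if its pairwise distances are all greater than $D$.

The next example is the standard geometric sequence (cf. [12, 14, 15]). It explains why we restrict the cluster sizes and why the assignment is made at the end.

**Proposition 2.2.** *Let $k\ge2$. On the real line, a semi-online algorithm with expected ratio $\rho$ opens at least $n/4$ centers in expectation on some input, in each of the following variants:*

1. *the uncapacitated problem;*
2. *the balanced problem in which each point must be permanently assigned to an open center on arrival.*

**Proof.** Let $x=2\rho+1$ and present $x,x^2,\dots,x^t$. In variant 1, complete the input with zeros. In variant 2, present $L-1$ further copies of $x^t$ and then zeros. The optimum is at most $x^{t-1}$. If the $t$-th point is not opened, the algorithm's radius is at least $2\rho x^{t-1}$. So that point is opened with probability at least $1/2$. This probability does not depend on later points, and the argument applies to every $t\le n-L+1$. Since $n-L+1\ge n/2$, the claim follows. $\square$

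We obtain distinct centers for different clusters from the following form of Hall's theorem.

**Lemma 2.3.** *Let $g>0$, and let every center $c$ have a group $G(c)\subseteq P$ of at most $g$ points. Let $S_1,\dots,S_r\subseteq P$ be disjoint. Suppose that each $S_i$ contains at least $g$ points $p$ such that $p\in G(c)$ for some center $c$ with $\operatorname{dist}(p,c)\le R_i$. Then there are distinct centers $c_1,\dots,c_r$ with $\operatorname{dist}(c_i,S_i)\le R_i$.*

**Proof.** Join $i$ to each center within distance $R_i$ of $S_i$. The groups of the neighbors of any $s$ indices together contain at least $sg$ points. Hence these indices have at least $s$ neighbors, and Hall's theorem applies. $\square$

## 3. A randomized algorithm for the SOBKCC

We begin with a one-dimensional problem. Items arrive with real keys. They are ordered by key, and ties are broken by arrival time. We want to select each item with probability $O(1/m)$ so that every initial segment of the final order is certain to contain its share of selected items. Algorithm 1 samples independently, and uses a repair rule whenever the sample falls behind.

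**Algorithm 1.** Selection from an ordered stream

**Input:** an integer $m\ge2$. **Output:** a set of selected items.

1. Draw $\sigma\in[m]$ uniformly. For each level $q\ge1$, keep $m$ bins, initially empty.
2. When an item $v$ arrives:
   - (a) *Mark* $v$ independently with probability $2/m$.
   - (b) Call $v$ a *$q$-alarm* if at least $qm$ items arrived before it and fewer than $q$ of the $qm$ smallest of those items are marked.
   - (c) For each such $q$, put $v$ into the bin of level $q$ whose $q$-th smallest item is largest. A bin with fewer than $q$ items has value $+\infty$. Break ties by bin index.
   - (d) Select $v$ if it is marked or was put into bin $\sigma$ at some level.

**Proposition 3.1.** *On any fixed stream, Algorithm 1 selects each item with probability at most $4/m$. For every outcome and every $q\ge1$, if the stream has at least $2qm$ items, then at least $q$ of its $2qm$ smallest items are selected.*

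**Proof.** Let $Z$ be binomial with parameters $qm$ and $2/m$. An item is a $q$-alarm with probability at most
$$\Pr\{Z\le q-1\}\le 2^{q-1}E[2^{-Z}]=2^{q-1}(1-1/m)^{qm}\le2^{q-1}e^{-q}.$$
The alarms and the bins do not depend on $\sigma$. So the selection probability is at most
$$\frac2m+\frac1m\sum_{q\ge1}2^{q-1}e^{-q}=\frac1m\Big(2+\frac1{e-2}\Big)<\frac4m.$$

Let $T$ consist of the $2qm$ smallest items, and suppose that fewer than $q$ of them are selected. Then fewer than $q$ are marked. Let $v$ be one of the last $qm$ items of $T$ to arrive. At least $qm$ items of $T$ arrived before $v$, so the $qm$ smallest items that arrived before $v$ all belong to $T$. Hence $v$ is a $q$-alarm, and $T$ contains at least $qm$ such alarms.

Bin $\sigma$ of level $q$ always holds fewer than $q$ items of $T$. Its $q$-th smallest item is therefore above all of $T$, or is $+\infty$. By Step 2(c), the same is true of any bin of level $q$ just before it receives an item. Thus every bin of that level ends with at most $q$ items of $T$, and bin $\sigma$ ends with at most $q-1$. The total is less than $qm$, a contradiction. $\square$

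We now give the main algorithm. All ties and unspecified choices in it are resolved by a fixed deterministic rule.

**Algorithm 2.** Selection of centers for all scales

**Input:** an integer $m\ge2$ and a number $\eta\in(0,1]$. **Output:** a center set $C$.

1. Draw $\omega\in[m]$ uniformly. Keep color classes $A_1,\dots,A_m$ and pools $W_j$, $j\in\mathbb Z$, all initially empty. Put $D_j=(1+\eta)^j$.
2. When a point $p$ arrives:
   - (a) Compute $h(p)=\max_{i\in[m]}\operatorname{dist}(p,A_i)$. This value is never updated.
   - (b) If $h(p)<\infty$, let $a$ be a nearest point of $A_\omega$. Feed $p$, with key $\operatorname{dist}(p,a)$, to the copy of Algorithm 1 owned by $a$. Open $p$ if that copy selects it.
   - (c) Add $p$ to the class of least index that attains the maximum in (a). If this class is $A_\omega$, open $p$, call it an *anchor*, and give it its own copy of Algorithm 1, with parameter $m$ and fresh random bits.
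   - (d) Let $J(p)=\{j: h(p)\le D_j<2h(p)\}$. If some pool $W_j$ with $j\in J(p)$ contains $m-1$ points within distance $D_j$ of $p$, choose one such pool, remove $m-1$ such points from it, and open $p$. Otherwise insert $p$ into $W_j$ for every $j\in J(p)$.

**Lemma 3.2.** *On $n$ points, Algorithm 2 satisfies $E[|C|]\le 9n/(\eta m)$.*

**Proof.** The color classes do not depend on $\omega$, so the expected number of anchors is $n/m$. Once $\omega$ is fixed, so is the stream fed to each copy of Algorithm 1. By Proposition 3.1, Step 2(b) opens at most $4n/m$ points in expectation.

Since $(1+\eta)^{1/\eta}\ge2$, we have $|J(p)|\le\lceil1/\eta\rceil\le2/\eta$. Each opening in Step 2(d) removes $m-1\ge m/2$ pool entries. So there are at most $4n/(\eta m)$ such openings. $\square$

**Theorem 3.3.** *For every input and every outcome of Algorithm 2, each center $c$ can be given a group $G(c)\subseteq P$ of at most $5m$ points so that the following holds for all $D\ge0$. Call $p$ $D$-served if $p\in G(c)$ for some center $c$ with $\operatorname{dist}(p,c)\le(1+\eta)D$. Then the points that are not $D$-served can be partitioned into at most $2m$ sets, each of which is $D$-separated.*

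**Proof.** For each anchor $a$, sort its stream in the order used by Algorithm 1. Cut it into consecutive blocks $B_0,B_1,\dots$ of $2m$ items, the last possibly shorter. Put $B_0$ into $G(a)$. If $q\ge1$ and $B_q$ exists, then by Proposition 3.1 the $q$-th smallest selected item $u_q$ exists and lies in an earlier block. Put $B_q$ into $G(u_q)$. For $p\in B_q$,
$$\operatorname{dist}(p,u_q)\le\operatorname{dist}(p,a)+\operatorname{dist}(a,u_q)\le2\operatorname{dist}(p,a)\le2h(p).$$
For $p\in B_0$ we have $\operatorname{dist}(p,a)\le h(p)$. Consequently,

$$\text{every } p \text{ with } h(p)<\infty \text{ is in the group of a center within distance } 2h(p).\tag{1}$$

If $c$ is opened in Step 2(d), also put $c$ and the $m-1$ removed points into $G(c)$. A center receives at most $2m$ points as an anchor, $2m$ as a selected item, and $m$ from Step 2(d). Thus $|G(c)|\le5m$.

Fix $D\ge0$, and first consider the points with $h(p)>D$. If two of them have the same color and $p$ is the later one, their distance is at least $h(p)>D$. So the colors partition these points into at most $m$ sets that are $D$-separated.

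Let $Q$ be the set of points that are not $D$-served and satisfy $h(p)\le D$. By (1), every $p\in Q$ has $2h(p)>(1+\eta)D$. In particular, $Q$ is empty if $D=0$. For $D>0$, choose $j$ with $D\le D_j<(1+\eta)D$. Then $j\in J(p)$ for all $p\in Q$.

A point of $Q$ is neither opened in Step 2(d) nor removed from $W_j$, since either event would make it $D$-served. So it enters $W_j$ and stays there. It follows that each $p\in Q$ has at most $m-2$ earlier points of $Q$ within distance $D_j$, as otherwise Step 2(d) would have opened it. Greedy coloring in order of arrival therefore partitions $Q$ into at most $m-1$ sets that are $D$-separated. $\square$

**Corollary 3.4.** *Let $S_1,\dots,S_r\subseteq P$ be disjoint, and let $\Delta_1,\dots,\Delta_r\ge0$. Suppose that every $\Delta_i$-separated subset of $S_i$ has at most $N$ points and that $|S_i|\ge(2N+5)m$. Then, for every outcome of Algorithm 2, there are distinct centers $c_i$ with $\operatorname{dist}(c_i,S_i)\le(1+\eta)\Delta_i$.*

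**Proof.** At most $2mN$ points of $S_i$ fail to be $\Delta_i$-served. Apply Lemma 2.3 with $g=5m$. $\square$

In the rest of this section, if a formula for $m$ gives a value below 2, we open every point instead. For the balanced problem this has cost zero, and in each case $n$ is then within the stated bound on $E[|C|]$.

**Theorem 3.5.** *The SOBKCC admits algorithms that are*

1. *surely $(4+\varepsilon,\ O(1/\varepsilon))$-competitive in every metric space;*
2. *surely $(2+\varepsilon,\ O((5/\varepsilon)^d))$-competitive in every $d$-dimensional normed space;*
3. *$(2+\varepsilon,\ O(\log(2k/\varepsilon)))$-competitive in every metric space.*

*In each case, some $k$ of the opened centers already achieve the radius bound.*

**Proof.** For parts 1 and 2, respectively, take
$$(\eta,N,D)=(\varepsilon/2,\ 1,\ 2U^*)\qquad\text{and}\qquad(\eta,N,D)=\big(1,\ (5/\varepsilon)^d,\ \varepsilon U^*/2\big).\tag{2}$$
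A $D$-separated subset of $S_i^*$ has at most $N$ points. In the first case this holds because $S_i^*$ has diameter at most $2U^*$. In the second, comparing volumes gives the bound $(1+4/\varepsilon)^d$.

Run Algorithm 2 with $m=\lfloor L/(2N+5)\rfloor$. Note that the algorithm does not use $D$. Lemma 3.2 gives $E[|C|]\le18(2N+5)k/\eta$. Corollary 3.4 gives distinct centers $c_i$ with $\operatorname{dist}(c_i,S_i^*)\le(1+\eta)D$. Assign all of $S_i^*$ to $c_i$. The radius is at most $2U^*+(1+\eta)D$, as required.

For part 3, open each point independently with probability $\min\{1,\ln(4k/\varepsilon)/L\}$. Feed only the remaining points to Algorithm 2, with $\eta=1$ and $m=\lfloor L/7\rfloor$. Conditioning on the sample and using Lemma 3.2, we get $E[|C|]\le k\ln(4k/\varepsilon)+126k$.

An optimal cluster that contains a sampled point uses it as its center, with radius at most $2U^*$. The other clusters were fed to Algorithm 2 in full. Corollary 3.4, with $N=1$ and $\Delta_i=2U^*$, gives them distinct unsampled centers with radius at most $6U^*$. The probability that any such cluster exists is at most $\varepsilon/4$. Hence the expected radius is at most $(2+\varepsilon)U^*$. $\square$

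**Theorem 3.6.** *In Euclidean space of any dimension, the SOBKCC admits a surely $(3+\varepsilon,\ O(\varepsilon^{-3}))$-competitive algorithm. The implied constant is absolute.*

**Proof.** Run Algorithm 2 with $\eta=\varepsilon/5$ and $m=\lfloor\eta^2L/22\rfloor$. Lemma 3.2 bounds the number of centers. If $U^*=0$, apply Corollary 3.4 with $N=1$ and $\Delta_i=0$. Otherwise measure distances in units of $U^*$.

Fix a point $z$ of an optimal cluster $S$, and place the center of $S$ at the origin. Write $z=-\|z\|e$ for a unit vector $e$. Partition $S$ into the part where $\langle p,e\rangle<\eta$, which has index 0, and the parts where $i\eta\le\langle p,e\rangle<(i+1)\eta$ for integers $1\le i\le1/\eta$. The largest part $T$ has at least $\eta L/2\ge11m/\eta$ points. Let $i$ be its index and put $a=i\eta$. Every $p\in T$ satisfies
$$\|p-ae\|^2\le1-a^2,\qquad\|p-z\|^2\le2+2a+2\eta.$$

Put $D=\sqrt{2(1-a^2)+\eta}$. If $p_1,\dots,p_N\in T$ are $D$-separated, then
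$$\binom N2D^2\le\sum_{s<t}\|p_s-p_t\|^2\le N\sum_s\|p_s-ae\|^2\le N^2(1-a^2).$$
This gives $(N-1)\eta\le2$, so $N\le3/\eta$. By Theorem 3.3, at least $11m/\eta-6m/\eta\ge5m$ points of $T$ are $D$-served. If $c$ serves such a point $p$, then
$$\|z-c\|\le(1+\eta)\sqrt{2(\|z-p\|^2+D^2)}\le(1+\eta)\sqrt{8+4a(1-a)+6\eta}\le(1+\eta)(3+\eta)\le3+\varepsilon.$$

Let each $z$ choose $5m$ such points $p$ and send weight $1/(5m)$ through each of them to the center that serves it. A center receives weight only through the at most $5m$ points of its group. Each of those points is used only by the $L$ points of its own cluster. So each center receives weight at most $L$. By integrality of bipartite flows, there is an integral assignment with the same bounds on load and distance. $\square$

The same centers also work for other objectives and for clusters of unequal sizes.

**Corollary 3.7.** *Given an integer $\ell\ge1$, an online algorithm can open $O(n/(\varepsilon^2\ell))$ centers in expectation so that the following holds for every outcome. Let $S_1,\dots,S_r$ be any partition of $P$ into sets of at least $\ell$ points, and let $o_1,\dots,o_r$ be any points of the metric space. Write $i(p)$ for the index of the set containing $p$. Then there are distinct centers $c_1,\dots,c_r$ such that, for every monotone symmetric norm,*
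$$\big\|(\operatorname{dist}(p,c_{i(p)}))_{p\in P}\big\|\le(4+\varepsilon)\,\big\|(\operatorname{dist}(p,o_{i(p)}))_{p\in P}\big\|.$$

**Proof.** Take $\eta=\varepsilon/10$ and $m=\lfloor\eta\ell/7\rfloor$. If $m<2$, all points are open, and choosing the point of $S_i$ nearest to $o_i$ gives ratio 2.

Otherwise run Algorithm 2. Let $T_i$ consist of the $7m$ points of $S_i$ nearest to $o_i$, and let $r_i$ be their largest distance from $o_i$. Corollary 3.4, applied to the sets $T_i$ with $N=1$ and $\Delta_i=2r_i$, gives distinct centers with $\operatorname{dist}(c_i,o_i)\le(3+2\eta)r_i$.

Put $x_p=\operatorname{dist}(p,o_{i(p)})$ and $u_p=r_{i(p)}$. The average of $x$ over $S_i$ is at least $(1-\eta)r_i$. Averaging over permutations within the sets $S_i$ does not increase a symmetric norm, so $(1-\eta)\|u\|\le\|x\|$. The ratio is therefore at most $1+(3+2\eta)/(1-\eta)\le4+\varepsilon$. $\square$

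## 4. Lower bounds for the SOBKCC

The lower bounds here and in Section 5 use only the inequality $E[\operatorname{rad}(C)]\le\rho U^*$. So they hold even if the algorithm may ignore capacities. They place no limit on running time.

For the first bound, we hide many candidate clusters among unused scales. The candidates overlap, and the algorithm must choose among their shared points before it learns which candidates are real.

**Theorem 4.1.** *Fix $\rho<4$. For all sufficiently large $k$ and all $L\ge k$, there is a finite metric space in which every $(\rho,\varrho)$-competitive semi-online algorithm has $\varrho=\Omega((4-\rho)^2\log k)$.*

**Proof.** Put $\delta=(4-\rho)/20$, so that $\rho/4=1-5\delta$. Let
$$r=2\Big\lfloor\frac{\log_2k}{20}\Big\rfloor,\quad M=\lceil\sqrt k\rceil,\quad b=\Big\lfloor\frac{L-2}r\Big\rfloor,\quad T=\lceil k^{6/5}\rceil,\quad T'=\Big\lfloor\frac k{8M}\Big\rfloor.$$
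Let $\beta=1/(\delta T')$ and $\alpha=k^{-11/10}/\beta$. Both lie in $(0,1)$ for large $k$. Suppose for a contradiction that $\varrho\le\delta^2r/64$.

*The space.* A gadget is a graph with $2r$ *sites* and, for each set $A$ of $r$ sites, a *hub* $c_A$ and a *tip* $z_A$. The hub $c_A$ is adjacent to $z_A$ and to the sites in $A$. There are no other edges. Let $Y$ be the disjoint union of $M$ gadgets, with graph distances truncated at 4. It has $H=M\binom{2r}r\le Mk^{1/5}$ hubs. The graph is bipartite, so the only vertices at distance less than 4 from $z_A$ are $z_A$ itself, the sites of $A$, and some hubs.

Let $Y_0=\{o\}$. For $i\in[T]$, let $Y_i$ be a copy of $Y$ scaled by $4^i$. For $j<i$, put every point of $Y_j$ at distance $4^{i+1}$ from every point of $Y_i$. This defines a metric.

*The input.* Round $i=1,2,\dots$ first presents its *skeleton*. This consists of one copy of each hub of $Y_i$ and $L-1-rb$ copies of each tip. Note that $1\le L-1-rb\le r$. Then, with probability $\alpha$, the round is declared *full*, and $b$ copies of each site of $Y_i$ follow. After that, a full round is declared *final* with probability $\beta$. All these choices are independent.

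The rounds stop after a final round, after $T$ rounds, or after $T'$ full rounds, whichever comes first. If there is a final round, choose independently in each of its gadgets a uniformly random set $A$ of $r$ sites. For every $r$-set $B$ in that gadget other than $A$ and its complement, present $rb$ more copies of $z_B$. In all cases, complete the input with copies of $o$.

For large $k$, the rounds that are not final contain at most $TH(r+1)+2MLT'\le n/2$ points. Here we use $TH(r+1)=O(k^{19/10}\log k)$ and $n\ge k^2$. A final round, with its additional tips, contains exactly $HL\le n/2$ points. So the input is well defined.

*The optimum.* Suppose that round $i$ is final. Assign each hub and all copies of its tip to that hub. In each gadget, assign the sites to the hubs of $A$ and of its complement. This gives $H$ clusters of exactly $L$ points and radius $4^i$. The other $(k-H)L$ points have pairwise distances at most $4^i$. Hence $U^*\le4^i$.

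Let $F$ be the event that there is a final round $i$, that no point of its skeleton is opened, and that in some gadget of $Y_i$ no copy of a site of $A$ is opened. On $F$, the tip $z_A$ has distance at least $4^{i+1}$ from every center. Markov's inequality, applied for each fixed choice of the input, gives
$$\Pr\{F\}\le\rho/4=1-5\delta.\tag{3}$$

*The probability of $F$.* There is no final round with probability at most
$$(1-\alpha\beta)^T+(1-\beta)^{T'}\le e^{-k^{1/10}}+e^{-1/\delta}\le o(1)+\delta.$$
Once a skeleton has been processed, its round is final with probability $\alpha\beta$, independently of the past. So the expected number of centers in a final skeleton is at most $\alpha\beta\varrho k=o(1)$.

Let $Z$ count the centers at sites of the final round, with $Z=0$ if there is no such round. The same reasoning, together with $T'\ge k/(16M)$, gives
$$E[Z]\le\beta\varrho k\le16M\varrho/\delta\le\delta Mr/4.$$
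Thus $\Pr\{Z>Mr/4\}\le\delta$.

Suppose that there is a final round and that $Z\le Mr/4$. Then at least $M/2$ of its gadgets have at most $r/2$ sites with a center. In each of them, independently, $A$ avoids those sites with probability at least
$$\prod_{j=0}^{r/2-1}\frac{r-j}{2r-j}\ge3^{-r/2}\ge k^{-1/5}.$$
The probability that this happens in none of them is at most $\exp(-Mk^{-1/5}/2)=o(1)$. Altogether $\Pr\{F\}\ge1-2\delta-o(1)$, which contradicts (3). $\square$

**Theorem 4.2.** *Let $k,L\ge2$ and $\rho<2$. Every $(\rho,\varrho)$-competitive semi-online algorithm on the real line has $\varrho\ge(2-\rho)L/8$.*

**Proof.** For $1\le i\le(k-1)L/2+1$, let input $I_i$ consist of the pairs $3\cdot5^j,\,4\cdot5^j$ for $j=1,\dots,i$, then $L-2$ copies of $5^{i+1}$, and then zeros. The last pair and the copies of $5^{i+1}$ form a cluster of radius $5^i$ about $4\cdot5^i$. All other points lie in $[0,5^i]$. So $U^*\le5^i$.

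If neither point of pair $i$ is opened, then $\operatorname{rad}(C)\ge2\cdot5^i$. Hence pair $i$ contains a center with probability at least $1-\rho/2$. This probability is the same on every $I_j$ with $j\ge i$, and the last of these inputs has at least $n/4$ pairs. $\square$

The next proof uses a bisection adversary of the kind used against sampling by Ben-Eliezer and Yogev [2].

**Theorem 4.3.** *Let $k\ge2$ and $\kappa=\lfloor k/2\rfloor$. Every deterministic $(\rho,\varrho)$-competitive semi-online algorithm on the real line has $\varrho\ge\min\{\kappa,L\}/4$.*

**Proof.** Put $x=\rho+2$ and $Q=2^{L+\kappa}$. The adversary starts a new phase as long as at most $n/2$ points have arrived. Suppose these points lie in $[0,s]$, where $s\ge1$.

The phase keeps an interval of exponents, initially $(0,Q)$. It presents the point $sx^Q+sx^e$, where $e$ is the midpoint of the interval. If the point is opened, it keeps the lower half of the interval. Otherwise it keeps the upper half. The phase ends when $\kappa$ of its points have been opened or $L$ have been rejected. It uses at most $L+\kappa-1\le n/2$ points. All its exponents are integers, and every rejected exponent is smaller than every opened one.

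Suppose that $L$ points are rejected. Let $e$ be the largest rejected exponent and put $R=sx^e$. Complete the input with $L-1$ copies of each point opened in this phase, followed by zeros. The phase and these copies form at most $\kappa$ clusters of $L$ points each, so there is room for them. All other points lie in $[0,s]$. Hence $U^*\le R$. But the rejected points have distance at least $(x-1)R>\rho R$ from every center, a contradiction.

So every phase opens $\kappa$ points. There are at least $n/(2(L+\kappa))$ phases, after which the adversary presents zeros. The number of centers is at least $\kappa kL/(2(L+\kappa))\ge k\min\{\kappa,L\}/4$. $\square$

## 5. The FOBKCC

Now the algorithm knows $k$ but not $n$. We still assume that $k$ divides the final value of $n$.

**Theorem 5.1.** *The FOBKCC admits a surely $(4+\varepsilon,\ O(\varepsilon^{-1}\log(2n/k)))$-competitive algorithm in every metric space. In every $d$-dimensional normed space it admits a surely $(2+\varepsilon,\ O((5/\varepsilon)^d\log(2n/k)))$-competitive algorithm.*

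**Proof.** Choose $\eta,N,D$ as in (2). Phase $i=0,1,\dots$ consists of the next $2^ik$ points. Put $m_i=\lfloor2^i/(4N+5)\rfloor$. If $m_i\ge2$, run a fresh copy of Algorithm 2 on the phase, with parameters $m_i$ and $\eta$. Otherwise open every point of the phase and let it be its own group. Each phase opens $O(Nk/\eta)$ centers in expectation.

Let $I$ be the last nonempty phase. Then $n>(2^I-1)k$, so $2^I\le L$. This proves the bound on the number of centers.

Put $g=5L/(4N+5)$. If $g<1$, every point is open. Otherwise every group has at most $g$ points. By Theorem 3.3, applied in each phase, the number of $D$-served points in an optimal cluster is at least
$$L-2N\sum_{i\le I}m_i\ge L-\frac{4NL}{4N+5}=g.$$
Lemma 2.3 gives distinct centers for the optimal clusters. The radius is at most $2U^*+(1+\eta)D$. $\square$

**Theorem 5.2.** *Let $k\ge2$, and consider a fully-online algorithm on the real line with a fixed finite expected ratio $\rho$. For every $n=2^Ik$, it opens at least $(k/6)\log_2(2n/k)$ centers in expectation on some input of length $n$.*

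**Proof.** Put $\kappa=\lfloor k/2\rfloor$, $x=2\rho+1$ and $s_i=(\kappa x)^i$. Phase $i$ presents, for each $j\in[\kappa]$, a block of $2^i$ copies of $jxs_i$. Let input $P_i$ consist of phases $0,\dots,i$, followed by zeros up to length $2^ik$.

In $P_i$, each block of phase $i$ is a cluster of the required size, and all other points lie in $[0,s_i]$. So $U^*\le s_i$. If one of these blocks has no center, then $\operatorname{rad}(C)\ge2\rho s_i$. Each block of phase $i$ therefore contains a center with probability at least $1/2$.

The algorithm does not know the length of its input, so the same holds on $P_I$ for every $i\le I$. Thus $E[|C|]\ge\kappa(I+1)/2$ on $P_I$, and $\kappa\ge k/3$ gives the claim. $\square$

## 6. Concluding remarks

For balanced clusters, the question of [15] has a positive answer in the semi-online model and a negative answer in the fully-online model. With $O(k)$ centers, the infimum of the achievable semi-online ratios is 4 in general metrics and 2 in fixed dimension.

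We have not determined the optimal number of centers at the thresholds themselves, nor whether Theorem 4.3 is tight. In Euclidean space of unbounded dimension, Theorems 3.6 and 4.2 place the threshold between 2 and 3, and its exact value is open.
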